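# On Following the Log-exponential Trajectory with a Prescribed Sequence of Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun and Zhang computed a point of the log-exponential trajectory of a linear program by a damped Newton method, and left open how the trajectory should be followed. We study the method that takes one such Newton step, with Armijo or exact line search, for each term of a prescribed nonincreasing sequence $t_k\to0$. Its dual iterates approach the optimal set of every strictly feasible, full-rank problem in Karmarkar form if and only if $\limsup t_k^{1/k}=1$. Its primal iterates do so if and only if $t_{k+1}/t_k\to1$. For every geometric sequence, however slow, there is a problem with real data and a $3\times9$ matrix on which the Armijo version, started exactly on the trajectory, converges to a non-optimal point. Thus no reduction factor that depends only on the problem size guarantees convergence of this method.

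**Keywords:** damped Newton method, linear programming, log-exponential function, path-following method, counterexample

## 1. Introduction

The central path of the logarithmic barrier can be followed with a sequence of parameters that is fixed in advance. Starting on the path, one multiplies the parameter by $1-\delta/\sqrt n$, where $\delta$ is a small absolute constant, and takes one Newton step. Repeating this solves the linear program (LP), whatever its coefficients are (see Renegar (1988) and Nesterov and Nemirovskii (1994)). Sun and Zhang (2003) studied another path, based on the log-exponential (log-exp) function. They proved that a damped Newton method converges globally and superlinearly to any given point of it, and proposed path following as the next question.

Let $A=[a_1,\dots,a_n]\in\mathbf R^{m\times n}$ and $c\in\mathbf R^n$, and let $e$ be the vector of ones. The Karmarkar pair of problems is

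$$\min\{c^Tx\mid Ax=0,\ e^Tx=1,\ x\ge0\},\tag{P}$$

$$\min_{y\in\mathbf R^m}\Phi(y),\qquad \Phi(y)=\max_iF_i(y),\quad F_i(y)=a_i^Ty-c_i.\tag{D}$$

Their optimal sets are denoted by $X^*$ and $Y^*$, and their optimal values by $-\Phi^*$ and $\Phi^*$. Our $A$ and $c$ stand for $[A,-b]$ and $(c,-\mu)$ of Sun and Zhang. Their choice of $\mu$ gives $\Phi^*=0$. This can always be arranged by adding a constant to all $c_i$, which changes none of the iterates below.

We call the problem *regular* if $A$ has full row rank and (P) has a strictly positive feasible point. Equivalently, $\Phi$ has bounded level sets, which is the property used in Remark 1 of Sun and Zhang. For $t>0$ let

$$\Phi_t(y)=t\log\sum_{i=1}^n\exp(F_i(y)/t).$$

This function is nondecreasing in $t$, and

$$\Phi(y)\le\Phi_t(y)\le\Phi(y)+t\log n.\tag{1}$$

For a regular problem it has a unique minimizer $y(t)$. These minimizers form the dual log-exp trajectory.

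By a *schedule* we mean a sequence $t_0\ge t_1\ge\dots>0$ with $t_k\to0$. We take one damped Newton step for $\Phi_{t_k}$ at iteration $k$. Since values may be repeated, this includes taking several steps for each parameter. In this paper we determine exactly which schedules work for all regular problems. The condition is $\limsup t_k^{1/k}=1$ for (D) and $t_{k+1}/t_k\to1$ for (P). On each fixed problem, every sufficiently slow geometric schedule gives linear convergence of the dual iterates. On the other hand, each geometric schedule fails on some problem with $m=3$.

The convergence of the trajectory itself was analyzed by Cominetti and San Martín (1994) and Weed (2018). Polak, Royset and Womersley (2003) and Kemertas, Farahmand and Jepson (2025) adapt the parameter to the progress of the iterates. The closest result on prescribed schedules that we know is due to Chizat (2024). He showed that Sinkhorn's algorithm with concave $1/t_k$ solves the optimal transport problem if and only if $t_k\to0$ and $1/t_{k+1}-1/t_k\to0$. Lipinski and Buze (2026) allow geometric reduction in a variant of that algorithm, provided the number of inner iterations grows fast enough. Zigzagging to a non-optimal point is a classical mechanism of failure. See Mascarenhas (1997) for affine scaling, and Jarre and Toint (2016) for failures of Newton's method on specially constructed convex functions.

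Section 2 states the algorithm and proves that the two conditions are sufficient. Section 3 constructs the examples that show their necessity. Section 4 discusses the scope of the results.

## 2. Following the trajectory

All problems in this section are regular. As in Sun and Zhang (2003), we associate with $(y,t)$ the quantities

$$\xi_i=\exp\frac{F_i(y)-\Phi_t(y)}t,\qquad W=\sum_i\xi_ia_ia_i^T,\qquad p=W^{-1}A\xi,\qquad \eta=(A\xi)^Tp.\tag{2}$$

Then $e^T\xi=1$ and $\nabla\Phi_t(y)=A\xi$. They showed that the Newton direction of $\Phi_t$ is $-tp/(1-\eta)$.

**Algorithm F**

**Step 1** Choose a schedule, a point $y^0$, numbers $\rho\in(0,1/2)$ and $\beta\in(0,1)$, and one of the two rules in Step 3. Set $k:=0$.

**Step 2** Let $x^k,p^k,\eta_k$ be the values of $\xi,p,\eta$ at $(y^k,t_k)$.

**Step 3** *Armijo rule:* let $\alpha_k$ be the largest of the numbers $\alpha=\beta^lt_k/(1-\eta_k)$, $l=0,1,\dots$, such that

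$$\Phi_{t_k}(y^k-\alpha p^k)\le\Phi_{t_k}(y^k)-\rho\alpha\eta_k.\tag{3}$$

*Exact rule:* let $\alpha_k$ minimize $\Phi_{t_k}(y^k-\alpha p^k)$.

**Step 4** Set $y^{k+1}:=y^k-\alpha_kp^k$, increase $k$ by one, and go to Step 2.

With the Armijo rule and constant $t_k$, this iteration is Algorithm 2 of Sun and Zhang. By convexity, the steps satisfying (3) form an interval containing $0$.

A *basis* is a set $B$ of $m$ indices for which the submatrix $A_B$ is nonsingular. We write $p_B$ for the solution of $a_i^Tp_B=1$, $i\in B$.

**Lemma 1.** *(a) We have $0\le\eta<1$, $\eta\ge\|A\xi\|^2/\max_i\|a_i\|^2$, and*

$$1-\eta=\sum_i\xi_i(1-a_i^Tp)^2=\min_d\sum_i\xi_i(1-a_i^Td)^2.\tag{4}$$

*(b) There is $\kappa\ge2$, depending only on $A$, such that $|a_i^Tp|\le\kappa$ for all $i,y,t$.*

*(c) If $\kappa\ge2$ and $\max_i|a_i^Tp|\le\kappa$ at a given $(y,t)$, then for $0\le\alpha\le t/\kappa$,*

$$\Phi_t(y-\alpha p)\le\Phi_t(y)-\alpha\eta/2.\tag{5}$$

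*Proof.* The normal equation of the least squares problem in (4) is $Wd=A\xi$, and

$$\sum_i\xi_ia_i^Tp=\sum_i\xi_i(a_i^Tp)^2=\eta.$$

This gives (4). Feasibility of (P) excludes $A^Td=e$, so $\eta<1$. The lower bound on $\eta$ follows from $\|W\|\le\max_i\|a_i\|^2$.

By Cramer's rule and the Cauchy–Binet formula, $p$ is the convex combination of the vectors $p_B$ with weights proportional to $\det(A_B)^2\prod_{i\in B}\xi_i$ (see Ben-Tal and Teboulle (1990)). This proves (b).

Finally, $\exp(-r)\le1-r+r^2$ for $|r|\le1$. Hence

$$\Phi_t(y-\alpha p)-\Phi_t(y)=t\log\sum_i\xi_i\exp(-\alpha a_i^Tp/t)\le-\alpha\eta(1-\alpha/t),$$

which proves (c). □

Lemma 1 guarantees only a decrease of order $t\eta$. The next lemma shows that the decrease is much larger unless $\Phi_t(y)$ is near one of finitely many levels. Sorting the columns by their weights, as we do in its proof, is in the spirit of Vavasis and Ye (1996).

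**Lemma 2.** *There are a finite set $V\ni\Phi^*$, depending only on $A$ and $c$, and a number $\theta\in(0,1)$, depending only on $A,\rho,\beta$, such that a step from $y$ to $y^+$ with parameter $t$ and either rule satisfies*

$$\Phi_t(y)-\Phi_t(y^+)\ge\theta\eta\,\bigl[t+\operatorname{dist}(\Phi_t(y),V)\bigr].\tag{6}$$

*Proof.* The constants $C$ and $R$ in this proof depend only on $A$. Call an index set $I$ *consistent* if the equations $a_i^Td=1$, $i\in I$, have a solution, and fix one solution $d^I$. If $I$ is inconsistent, fix a vector $x^I$ supported on $I$, not necessarily nonnegative, with $Ax^I=0$ and $e^Tx^I=1$. Let $V$ consist of $\Phi^*$ and the numbers $-c^Tx^I$.

Put $s_i=\Phi_t(y)-F_i(y)=-t\log\xi_i>0$. Let $g$ be the least number for which $I=\{i\mid s_i\le g\}$ is inconsistent. Since $s^Tx^I=\Phi_t(y)+c^Tx^I$,

$$\operatorname{dist}(\Phi_t(y),V)\le Cg.\tag{7}$$

The set $J=\{i\mid s_i<g\}$ is consistent. Substituting $d^J$ in (4) gives

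$$1-\eta\le C\exp(-g/t).\tag{8}$$

We claim that (5) holds for $0\le\alpha\le(t+g)/C$, after enlarging $C$. Let $R$ be large. If $g\le Rt$, the claim follows from Lemma 1.

Suppose that $g>Rt$, and put $\alpha=g/(4\kappa)$. If $s_i\le g/2$, then (4) and (8) give

$$(1-a_i^Tp)^2\le C\exp(-R/2)\le1/16,$$

so $F_i(y-\alpha p)\le\Phi_t(y)-3\alpha/4$. If $s_i>g/2$, then

$$F_i(y-\alpha p)\le\Phi_t(y)-g/2+\kappa\alpha\le\Phi_t(y)-\alpha.$$

For $R\ge16\kappa\log n$, inequality (1) now gives $\Phi_t(y-\alpha p)\le\Phi_t(y)-\alpha/2$. The claim follows by convexity.

By (8), the first trial step $t/(1-\eta)$ is also at least $(t+g)/C$. The Armijo step is therefore at least $\beta(t+g)/C$, and (6) follows from (3) and (7). The exact rule decreases $\Phi_t$ at least as much. □

By the error bound of Hoffman (1952), there is $L$, depending only on $A$, such that

$$\operatorname{dist}(y,Y^*)\le L(\Phi(y)-\Phi^*)\quad\text{for all }y.\tag{9}$$

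**Lemma 3.** *There is $\bar\eta\in(0,1)$, depending only on $A$, such that $\eta\ge\bar\eta$ whenever $\Phi_t(y)-\Phi^*\ge2t\log n$.*

*Proof.* Let $y^*$ be the point of $Y^*$ nearest to $y$. By (1), convexity and (9),

$$\tfrac12(\Phi_t(y)-\Phi^*)\le\Phi_t(y)-\Phi_t(y^*)\le L\|A\xi\|(\Phi_t(y)-\Phi^*).$$

Thus $\|A\xi\|\ge1/(2L)$, and Lemma 1(a) applies. □

Put $q_A=1-\theta\bar\eta\in(0,1)$. This number does not depend on $c$. Let $H(x)=-\sum_ix_i\log x_i$, and let $x^*$ be the unique maximizer of $H$ on $X^*$.

**Theorem 1.** *For a regular problem, Algorithm F with either rule and any $y^0$ has the following properties.*

*(a) If $\limsup t_k^{1/k}>q_A$, then $\operatorname{dist}(y^k,Y^*)\to0$.*

*(b) If $\liminf t_{k+1}/t_k>q_A$, then $\operatorname{dist}(y^k,Y^*)=O(t_k)$.*

*(c) If $t_{k+1}/t_k\to1$, then $x^k\to x^*$.*

*Proof.* Let $f_k=\Phi_{t_k}(y^k)\ge\Phi^*$. Since $t_{k+1}\le t_k$, Lemma 2 gives

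$$f_{k+1}\le f_k-\theta\eta_k\bigl[t_k+\operatorname{dist}(f_k,V)\bigr].\tag{10}$$

So $f_k$ decreases to a limit $f_\infty$.

(a) Suppose that $f_\infty>\Phi^*$. By Lemma 3, $\eta_k\ge\bar\eta$ for large $k$, and (10) forces $f_\infty\in V$. Since $V$ is finite, $\operatorname{dist}(f_k,V)=f_k-f_\infty$ for large $k$. For such $k$,

$$0\le f_{k+1}-f_\infty\le q_A(f_k-f_\infty)-(1-q_A)t_k.$$

It follows that $t_k=O(f_k-f_\infty)=O(q_A^k)$, a contradiction. Thus $f_k\to\Phi^*$, and (9) applies.

(b) The hypothesis implies that of (a). Put $\psi_k=(f_k-\Phi^*)/t_k$. For large $k$, inequality (10) becomes

$$\psi_{k+1}\le\frac{t_k}{t_{k+1}}\bigl[\psi_k-\theta\eta_k(1+\psi_k)\bigr],\tag{11}$$

and $t_k/t_{k+1}\le1/q_A$. If $\psi_k\ge2\log n$, Lemma 3 gives $\psi_{k+1}\le\psi_k$. Otherwise $\psi_{k+1}\le(2\log n)/q_A$. Hence $\{\psi_k\}$ is bounded, and (9) applies again.

(c) For $x\ge0$ with $e^Tx=1$, Jensen's inequality gives

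$$\Phi_t(y)\ge(Ax)^Ty-c^Tx+tH(x),\tag{12}$$

with equality for $x=\xi$. Use (12) at $(y^k,t_k)$, first with $x^*$ and then with $x^k$. In the second case compare $y^k$ with the nearest point of $Y^*$, where all $F_i\le\Phi^*$. By (9) we obtain

$$H(x^*)\le\psi_k\le H(x^k)+L\psi_k\|Ax^k\|.\tag{13}$$

Consider any subsequence on which $\eta_k\to0$. On it $Ax^k\to0$. Since $\{y^k\}$ is bounded and $f_k\to\Phi^*$, the equality case of (12) shows that the cluster points of $x^k$ on this subsequence lie in $X^*$. By (13) they all equal $x^*$. Hence $x^k\to x^*$ and $\psi_k\to H(x^*)$ on the subsequence.

Consequently, for each $\epsilon>0$, the numbers $\eta_k$ are bounded away from zero over all large $k$ with $\psi_k>H(x^*)+\epsilon$. By (11),

$$\psi_{k+1}\le\psi_k-\theta\eta_k+o(1).\tag{14}$$

So $\psi_k$ eventually falls by a fixed amount whenever it exceeds $H(x^*)+\epsilon$, and it never rises by more than $o(1)$. Hence $\psi_k\to H(x^*)$. Now (14) gives $\eta_k\to0$ on the whole sequence, and therefore $x^k\to x^*$. □

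## 3. Problems on which the trajectory is lost

In Theorems 2 and 3 the schedule satisfies $\limsup t_k^{1/k}<1$, that is,

$$t_k\le C_0q^k\quad\text{for all }k,\text{ with some }C_0>0\text{ and }q\in(0,1).\tag{15}$$

If $y^0=y(t_0)$, the iterates do not move as long as $t_k=t_0$. For this starting point we may therefore delete the initial repetitions and assume that $t_1<t_0$ and $y^1=y^0$.

Both constructions use the fact that, for small $t$, the largest few $F_i$ determine the Newton direction.

**Lemma 4.** *Let $B$ be a basis such that $F_j(y)\le F_i(y)-\Delta$ for all $i\in B$ and $j\notin B$. Then $\|p-p_B\|\le C\exp(-\Delta/(2t))$, where $C$ depends only on $n$, $A_B$ and an upper bound for $\max_j\|a_j\|$.*

*Proof.* Substitute $p_B$ in (4). For $i\in B$ this gives

$$\bigl(a_i^T(p-p_B)\bigr)^2\le\exp(-\Delta/t)\sum_{j\notin B}(1-a_j^Tp_B)^2.\qquad\square$$

**Theorem 2.** *Let the schedule satisfy (15), and let Algorithm F use the exact rule.*

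*(a) There is a regular problem with rational data, $m=3$ and $n=10$, on which $y^k$ converges to a non-optimal point for all $y^0$ in a nonempty open set.*

*(b) There is a regular problem with $m=3$, and with $n$ depending on the schedule, on which this happens for $y^0=y(t_0)$.*

*Proof.* Fix a rational $\lambda\in(q,1)$ and put $\omega=(1-\lambda)/2$. Let $Q$ be the cyclic shift $Q(y_1,y_2,y_3)=(y_3,y_1,y_2)$. The first nine columns are $Q^jv_i$, for $j=0,1,2$ and $i=1,2,3$, where

$$v_1=(1,0,0),\qquad v_2=(1,0,1-\omega),\qquad v_3=(1-\lambda\omega,-\omega,0).$$

Their costs are zero. Direct calculation gives the following properties.

(P1) At the unit vector $e_1$, the terms with columns $v_1,v_2,v_3$ have the values $1,1,1-\lambda\omega$. The other six are at most $1-\omega$.

(P2) The vectors $v_1,v_2,v_3$ form a basis, with $p_B=(1,-\lambda,0)$.

(P3) At $e_2$, the largest terms are those with columns $Qv_1=(0,1,0)$ and $Qv_2=(1-\omega,1,0)$. They agree on the plane $y_1=0$, and their slopes along $-p_B$ are $\lambda$ and $-\omega$.

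(P4) Each of the nine columns has a positive coordinate sum.

For the moment, let the tenth term be any affine function that has gradient norm at most $18$ and is negative on a cube $\|y\|_\infty\le\sigma$. Define

$$\mathcal K=\{y\mid |y_2|<\epsilon y_1,\ |y_3|<\lambda\epsilon y_1/2\}.$$

We choose first $\epsilon>0$ small and then $R$ large, both depending only on $\lambda$ and $q$. Consider a step from $y\in\mathcal K$ with $Rt\le y_1\le\sigma$.

By (P1), (P2) and Lemma 4, $p=p_B+O(\exp(-y_1/(Ct)))$. For $\bar\alpha=y_1/p_1$, the point $y-\bar\alpha p$ has first coordinate zero and equals $(0,\lambda y_1+y_2,y_3)+O(t)$. By (P3), two terms attain the maximum at this point, and their slopes have opposite signs. Hence

$$\Phi(y-\alpha p)\ge\Phi(y-\bar\alpha p)+\tfrac12\min\{\lambda,\omega\}\,|\alpha-\bar\alpha|\quad\text{for all }\alpha.$$

By (1), the exact step is $\bar\alpha+O(t)$. Therefore

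$$Q^{-1}y^+=(\lambda y_1+y_2,\ y_3,\ 0)+O(t).$$

For small $\epsilon$ and large $R$, this point lies in $\mathcal K$. The ratio of its first coordinate to $y_1$ lies in $[\lambda-2\epsilon,\lambda+2\epsilon]\subset(q,1)$.

The set of nine columns and the conditions on the tenth term are invariant under $Q$, so the argument can be repeated. If $y^0\in\mathcal K$ and $RC_0<y^0_1<\sigma$, induction shows that $Q^{-k}y^k\in\mathcal K$, with first coordinate at least $RC_0q^k\ge Rt_k$, and that $y^k\to0$. The origin is not optimal, because by (P4) a short step along $-e$ decreases $\Phi$.

For (a), take an integer $\sigma>RC_0$ and $F_{10}(y)=-e^Ty-4\sigma$. The problem is regular, since the first nine columns sum to a positive multiple of $e$.

For (b), take $\sigma>RC_0$ and $y^0=\sigma e_1$. In place of the tenth term use $J$ copies of

$$F_*(y)=\sigma+a_*^T(y-y^0)-t_0\log J,\qquad a_*=-\sum_{i=1}^9\exp\Bigl(\frac{F_i(y^0)-\sigma}{t_0}\Bigr)a_i.$$

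Then $\|a_*\|\le18$ and $\nabla\Phi_{t_0}(y^0)=0$, so the problem is regular and $y^0=y(t_0)$. In $\Phi_t$ and $p$, the copies act as the single term $F_*+t\log J$. Since $t_1<t_0$, this term is negative on the cube for all $t\le t_1$ once $J$ is large. The preceding induction then applies from $y^1=y^0$. □

For the Armijo rule we can start on the trajectory and still keep the size bounded. The difficulty is that the trial steps depend very sensitively on the iterate. We therefore prescribe the numbers of backtracking steps, and obtain the data and all the iterates together as a fixed point.

**Theorem 3.** *Let the schedule satisfy (15), and let $\rho\in(0,1/2)$ and $\beta\in(0,1)$. There is a regular problem with real data, $m=3$ and $n=9$, on which Algorithm F with the Armijo rule and $y^0=y(t_0)$ converges to a non-optimal point.*

*Proof.* Write $y=(z,u)\in\mathbf R^2\times\mathbf R$ and $p=(p_z,p_u)$. The parameters will be chosen in the order $\lambda,\epsilon,\sigma,N,\{l_k\},M$.

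*Part 1: the data.* For $\lambda\in(q,1)$ put

$$\gamma=\frac{1-\beta}2,\qquad h=1-\lambda^2,\qquad K=\frac{\beta(1+\lambda)}{2(1-\lambda)},$$

$$F_1=z_1+z_2,\quad F_2=F_1-\gamma z_1,\quad F_3=F_1-\gamma z_2,\quad F_{4,5}=\tfrac12F_1\pm K(z_1-z_2).$$

Exchanging $z_1$ and $z_2$ permutes these five terms. At $z=(1,\lambda)$ we have $F_4=(1-\gamma)(1+\lambda)$ and $F_5=\gamma(1+\lambda)$, so

$$F_1>F_3>F_2>F_4>F_5>0.\tag{16}$$

A step of length $h$ along $-e_1$ takes $(1,\lambda)$ to its scaled mirror image $\lambda(\lambda,1)$. For the longer step $h/\beta$, we have $F_5(1-h/\beta,\lambda)\to3-\beta$ as $\lambda\to1$. Fix $\lambda$ so that

$$F_5(1-h/\beta,\lambda)>2>F_1(1,\lambda).\tag{17}$$

The remaining terms depend on a large number $M$ and on the starting point $y^1=(z^1,u^1)$, which is still to be determined. Regarding $a_1,\dots,a_6$ as vectors in $\mathbf R^2$, let

$$F_6=a_6^T(z-z^1)-t_0,\qquad a_6=-\sum_{i=1}^5\exp\bigl(1+F_i(z^1)/t_0\bigr)a_i,$$

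$$F_7=u-u^1-M+t_0\log(2+\zeta),\qquad F_8=-2(u-u^1)-M,\qquad F_9=-M^2u-M/2,$$

where $\zeta=M^2\exp\bigl((M+F_9(u^1))/t_0\bigr)$. These definitions give $\nabla\Phi_{t_0}(y^1)=0$. Thus, for every choice of $y^1$, the problem is regular and $y^1=y(t_0)$. The first five terms will produce a zigzag. The last three will keep the steps short until $t_k$ is small enough for the zigzag to begin.

The matrix $W$ is block diagonal. Hence $p_z$ is the vector $p$ of the problem formed by $F_1,\dots,F_6$ alone. We denote the other quantities of that problem by $\Phi_t^\circ$ and $\eta^\circ$. By (2) and (4),

$$p_u=\frac{\xi_7-2\xi_8-M^2\xi_9}{\xi_7+4\xi_8+M^4\xi_9},\qquad|\eta-\eta^\circ|\le\xi_7+\xi_8+\xi_9.\tag{18}$$

Let $Z=\{z\mid\|z\|_\infty\le2\sigma\}$. For $z,z^1\in Z$ we have $F_6(z)=-t_0+O(\sigma)$, and $F_i(z)=O(\sigma)$ for $i\le5$. Since $t_1<t_0$, we can fix $\sigma>0$ so small that, for all $z,z^1\in Z$, $t\le t_1$ and $i\le5$,

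$$F_6(z)<0,\qquad F_6(z)+t\bigl(1+F_i(z^1)/t_0\bigr)<F_i(z).$$

Then $\nabla\Phi_t^\circ(z)$ is a positive combination of $a_1,\dots,a_5$, all of which have positive coordinate sums. Therefore

$$\eta^\circ>0\quad\text{for }z,z^1\in Z\text{ and }t\le t_1.\tag{19}$$

We now define a set $\mathcal X$ of sequences $(y^k)_{k\ge1}$. For each sequence, $p^k$ and $\eta_k$ are evaluated at $(y^k,t_k)$, with the data determined by its first member. With integers $l_k\ge0$ specified below, we write

$$\alpha_k=\beta^{l_k}t_k/(1-\eta_k).$$

*Part 2: the indices $k\ge N$.* Put $\sigma_k=\sigma\lambda^{k-N}$. By (15), $t_k/\sigma_k\le C_0q^N/\sigma$, which tends to zero as $N\to\infty$, uniformly in $k\ge N$. Let $(i,j)=(1,2)$ if $k-N$ is even, and $(i,j)=(2,1)$ otherwise. We require

$$|z_i^k-\sigma_k|\le\epsilon\sigma_k,\qquad|z_j^k-\lambda\sigma_k|\le\epsilon\sigma_k,\qquad|u^k|\le\frac1{4M},\qquad u^N=0.\tag{20}$$

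Here $\epsilon\in(0,h/8]$ is small and depends only on $\lambda$ and $\beta$. Part 3 will ensure that $z^1\in Z$, $0\le u^1\le1$ and $\zeta\le1$.

For large $M$ we then have $F_7,F_8\le F_9<0$ at $y^k$. By (16), the three largest terms there are $F_1>F_{1+j}>F_{1+i}$.

Substitute $d=(e_i,-M^{-2})$ in (4). The residuals of the terms $1$, $1+j$ and $9$ vanish and the others are bounded, so $1-\eta_k\le C\xi_{1+i}$. The set $\{1,2,3\}$ is inconsistent, so also $1-\eta_k\ge\xi_{1+i}/C$. Moreover, $\xi_{1+i}=\xi_1\exp(-\gamma z_i^k/t_k)$ and $1/9\le\xi_1\le1$. As in Lemma 4, the squared residuals of $p^k$ in the terms $1$ and $1+j$ are at most $C\xi_{1+i}/\xi_{1+j}$. Together with (18), this gives

$$t_k\log(1-\eta_k)=-\gamma z_i^k+O(t_k),\qquad p_z^k=e_i+O\bigl(\exp(-\sigma_k/(Ct_k))\bigr),\qquad|p_u^k|\le\frac2{M^2}.\tag{21}$$

The constants are independent of $k$, $N$, $M$ and the sequence.

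Define the integer $l_k$ by

$$\beta h\sigma_k<\beta^{l_k}t_k\exp(\gamma\sigma_k/t_k)\le h\sigma_k,$$

and put $\tilde\alpha_k=(z_i^k-z_i^{k+1})/p_i^k$. For large $N$ we have $l_k\ge0$, and (20) and (21) give

$$t_k\log\frac{\alpha_k}{h\sigma_k}=\gamma(z_i^k-\sigma_k)+O(t_k),\qquad\tfrac12h\sigma_k\le\tilde\alpha_k\le2h\sigma_k.\tag{22}$$

*Part 3: the indices $1\le k<N$.* Let $\bar u=\min\{1,(t_0-t_1)(\log2)/6\}$. Suppose that $z^1,z^k\in Z$ and $\underline u\le u^k\le u^1\le\bar u$ for some $\underline u>0$. Then $F_7-F_8\ge\frac12(t_0+t_1)\log2$ at $y^k$, so

$$\xi_7/\xi_8\ge2^{(t_0+t_1)/(2t_1)}>2.$$

As $M\to\infty$, we have $\zeta\to0$, $M^4\xi_9/\xi_8\to0$ and $F_7,F_8,F_9\to-\infty$, all uniformly. Hence there is $\nu\in(0,1/2]$, depending on $N$ but not on $\underline u$, such that

$$\nu\le p_u^k\le1,\qquad1-\eta_k\ge\nu,\qquad\|p_z^k\|_\infty\le1/\nu,\qquad\max_{r\le6}|a_r^Tp_z^k|\le1/\nu\tag{23}$$

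once $M$ is large enough in terms of $\underline u$. The first bound follows from (18). The others follow from (18) and the continuity of $p_z$ and of $1-\eta^\circ>0$ on the compact set $Z\times Z$.

Choose $l_1,\dots,l_{N-1}$ successively so large that the numbers $\tau_k=\beta^{l_k}t_k$ satisfy

$$\sum_{k=1}^{N-1}\tau_k\le\nu^2\min\{\bar u,\sigma/2,t_N\},\qquad\sum_{r=k+1}^{N-1}\tau_r\le\tfrac12\nu^2(\beta^{-1}-1)\tau_k\quad(k<N).\tag{24}$$

For $1\le k<N$ we require

$$z^k\in Z,\qquad\nu\tau_k\le u^k-u^{k+1}\le\tau_k/\nu.\tag{25}$$

Since $u^N=0$, the suppositions above hold with $\underline u=\nu\tau_{N-1}$. Thus (23) holds for large $M$, and $\tau_k\le\alpha_k\le\tau_k/\nu$.

*Part 4: a fixed point.* Let $\mathcal X$ be defined by (20) and (25). It is nonempty, convex, and compact in the product topology. Map $(y^k)\in\mathcal X$ to the sequence $(\hat y^k)$ given by

$$\hat y^k=y^N+\sum_{r=k}^{N-1}\alpha_rp^r\qquad(k<N)$$

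and, for $k\ge N$, by

$$\hat z_i^k=z_i^k+\frac{t_k}\gamma\log\frac{\tilde\alpha_k}{\alpha_k},\qquad\hat z_j^k=z_j^{k+1}+\tilde\alpha_kp_j^k,\qquad\hat u^k=-\sum_{r=N}^{k-1}\tilde\alpha_rp_u^r.$$

The image satisfies (25) by (23) and (24). For $k\ge N$, relations (20)–(22) give

$$|\hat z_i^k-\sigma_k|=O(t_k),\qquad|\hat z_j^k-\lambda\sigma_k|\le\lambda\epsilon\sigma_k+O(t_k),\qquad|\hat u^k|\le\frac{4h\sigma}{(1-\lambda)M^2}.$$

So the image satisfies (20) when $N$ and $M$ are large.

Each $\hat y^k$ depends continuously on finitely many members of the sequence, so the map is continuous. By the theorem of Tychonoff (1935), a continuous self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point. At a fixed point, $\tilde\alpha_k=\alpha_k$ for $k\ge N$, and

$$y^{k+1}=y^k-\alpha_kp^k\quad\text{for all }k\ge1.$$

We fix this sequence and the problem determined by its first member.

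*Part 5: the line search.* We show that $\alpha_k$ satisfies (3) and that $\alpha_k/\beta$ does not. By convexity, $\alpha_k$ is then the Armijo step.

Let $k\ge N$, and let $o(1)$ refer to $N\to\infty$. The maximum at both $y^k$ and $y^{k+1}$ is $F_1$. By (1), (21) and (22),

$$\Phi_{t_k}(y^k)-\Phi_{t_k}(y^{k+1})=(1+o(1))\alpha_k>\rho\alpha_k\eta_k.$$

Up to an exchange of coordinates, the step $\alpha_k/\beta$ leads to

$$z=\sigma_k\bigl[(1-h/\beta,\lambda)+O(\epsilon)+o(1)\bigr].$$

By (17), for small $\epsilon$ and large $N$, the value of $\Phi_{t_k}$ there exceeds $2\sigma_k>\Phi_{t_k}(y^k)$. So this step is rejected.

Let $k<N$. By (24), $\alpha_k\le\nu t_k$. Lemma 1(c), applied to the six-term problem with $\kappa=1/\nu$, gives

$$\Phi_{t_k}^\circ(z^{k+1})\le\Phi_{t_k}^\circ(z^k)-\alpha_k\eta^\circ/2.$$

By (19), compactness and $\alpha_k\ge\tau_k$, the product $\alpha_k\eta^\circ$ has a positive lower bound independent of $M$. As $M\to\infty$, the difference $\Phi_{t_k}-\Phi^\circ_{t_k}$ at $y^k$ and $y^{k+1}$ tends to zero uniformly on $\mathcal X$, and so does $\eta_k-\eta^\circ$. Since $\rho<1/2$, (3) holds for large $M$.

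By (24) and (25), the step $\alpha_k/\beta$ leads to

$$u=u^{k+1}-(\beta^{-1}-1)(u^k-u^{k+1})\le-\tfrac12\nu(\beta^{-1}-1)\tau_k.$$

There $F_9\to+\infty$ as $M\to\infty$, whereas $\Phi_{t_k}(y^k)$ stays bounded. So this step is rejected for large $M$. None of the requirements on $N$ and $M$ depends on the fixed point, so they can all be imposed before Part 4.

Thus $(y^k)$ is generated by Algorithm F. By (20)–(22), $z^k\to0$ and $u^k$ converges. At the limit, $F_1=\dots=F_5=0$ and the other terms are negative. A short step along $(-1,-1,0)$ decreases $\Phi$, so the limit is not optimal. □

**Corollary 1.** *Fix a schedule and one of the two rules in Algorithm F.*

*(a) We have $\operatorname{dist}(y^k,Y^*)\to0$ for every regular problem and every $y^0$ if and only if $\limsup t_k^{1/k}=1$.*

*(b) We have $\operatorname{dist}(x^k,X^*)\to0$ for every regular problem and every $y^0$ if and only if $t_{k+1}/t_k\to1$.*

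*Both statements remain true if only the starting point $y^0=y(t_0)$ is allowed.*

*Proof.* Sufficiency follows from Theorem 1. Every schedule has $\limsup t_k^{1/k}\le1$, so necessity in (a) follows from Theorems 2 and 3.

For (b), take $m=1$, $F_1=y$ and $F_2=-2y$, so that $X^*=\{(2/3,1/3)\}$. Here $\Phi_t(y)=t\Phi_1(y/t)$, and $\Phi_1$ has the unique minimizer $w=(\log2)/3\ne0$. If $x^k\to(2/3,1/3)$, then $y^k/t_k\to w$. Since $\Phi_1(y^{k+1}/t_k)\le\Phi_1(y^k/t_k)$, we also have $y^{k+1}/t_k\to w$. Dividing by $y^{k+1}/t_{k+1}\to w$ gives $t_{k+1}/t_k\to1$. □

## 4. Concluding remarks

We have found how fast a prescribed parameter may decrease when the log-exp trajectory is followed by damped Newton steps. The schedule $t_k=\exp(-k/\log(k+3))$, for example, gives primal convergence and dual error $O(t_k)$ on every regular problem. No geometric schedule is convergent on all of them. By Theorem 3, the Armijo version can fail even if it starts on the trajectory and both the reduction factor and the number of Newton steps per reduction are chosen as arbitrary functions of $m$ and $n$. A safe geometric factor exists by Theorem 1, but it must depend on the entries of $A$.

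The examples have different limitations. The problem in Theorem 2(a) is rational and fails from an open set of starting points, but our version of it that starts on the trajectory needs many columns. The problem in Theorem 3 has a fixed size and starts on the trajectory, but its data come from a fixed point theorem. We do not claim that they can be taken rational, or that the failure survives perturbation. Our results also do not cover schedules that react to the iterates, extrapolation steps, or primal-dual Newton directions. It would be interesting to know whether the exact rule, started on the trajectory, admits a safe geometric factor depending only on $m$ and $n$.
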